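# Approximate Private Inference in Quantized Models with Nonlinear Answers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In information-theoretic private inference, a server with quantized weights $\mathbf w\in A^n$ publishes a query, and a user with data $\mathbf x$ returns $\ell$ real numbers from which the server estimates $\mathbf w\mathbf x^\intercal$. The known privacy tradeoffs concern answers that are linear in the data. Once an error $\epsilon$ is tolerated, the known converse and the known scheme do not match even for such answers.

We study one-round protocols with uniform weights over a finite alphabet $A\subset[-1,1]$. The answer may be *any continuous function* of the data, the decoder is arbitrary, and the error must be at most $\epsilon$ on the whole unit ball. For $1\le\ell<n$ and $64\log|A|\le\epsilon\le\sqrt{n-\ell}$, we prove that the least possible leakage about the weights is
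$$(n-\ell)\log|A|-\Theta\big(\epsilon L\cdot\min\{\epsilon L,\ \epsilon+\sqrt\ell\}\big),\qquad L=\log\frac{2(n-\ell)}{\epsilon^2},$$
with constants that depend only on $A$. The lower bound also holds for smaller $\epsilon$.

Thus nonlinear answers change the tradeoff by only $o(n)$ bits when $\epsilon^2=o(n)$. Yet for some parameters they hide more of the model than any linear answer can, by an unbounded factor. The converse is a robust, topological form of Odlyzko's bound on the number of sign vectors in a subspace.

**Index Terms**—Information-theoretic privacy, private computation, nonlinear widths.

## I. Introduction

A prediction service needs two inputs that their owners would rather not disclose: the provider's trained model and the user's data. Private inference asks how to apply one to the other while limiting what each side learns.

Most work on this problem is cryptographic (e.g., [8], [11]). Raviv, Bitar and Yaakobi [17] studied it information-theoretically for the inner product of a data vector $\mathbf x\in\mathbb R^n$ with quantized weights $\mathbf w\in\{\pm1\}^n$. The server publishes a query $Q$, the user returns $\ell$ linear projections of $\mathbf x$, and exact computation forces $I(W;Q)+\ell\ge n$. Each bit of the model that stays hidden therefore costs the user one dimension of data. Ref. [3] extended the theory to other finite alphabets, and left approximate computation over them open.

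Deng and Raviv [4] showed that tolerating an error lets the server hide more. Their converse assumes linear answers and linear decoding, loses a factor $\log n$ on $\ell$, and becomes trivial for $\ell\ge n/\log n$. They left the resulting gap open. Behind it lies a broader question. The user need not send linear projections, and could instead send the output of any feature extractor, such as a neural network with $\ell$ outputs. Does the tradeoff survive?

We answer this for one-round protocols with continuous answers and worst-case error $\epsilon$ on the unit ball. For every finite alphabet $A\subset[-1,1]$ the tradeoff survives with its exact coefficient: $\ell$ real numbers hide $\ell\log|A|$ bits, plus a gain that is due to the error. We bound this gain for every $\epsilon$, and determine it up to a constant factor once $\epsilon\ge64\log|A|$. The matching scheme is nonlinear, and for some parameters it has to be. The results also hold for classification with a margin. We also prove a version of the tradeoff that needs no continuity, in which $\ell$ is replaced by the number of features that the server can approximately reconstruct from the answer and the remaining features.

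The exact tradeoff amounts to Odlyzko's lemma [16], that an $\ell$-dimensional subspace contains at most $2^\ell$ sign vectors. With nonlinear answers there is no subspace in which to count. The Borsuk–Ulam theorem is the standard replacement [5], and it settles the case of zero leakage for $A=\{\pm1\}$ [12], [18]. We need it for an arbitrary set of candidate models, with a count that is sharp in the exponent. Large cubes in projections of convex hulls were found in [19] for dense subsets of the hypercube, in [15] in terms of packing numbers, and in [21] in terms of volume. We build on [21], and combine it with an argument that handles sets containing no large cube of the required dimension.

Section II gives the setup and the main theorem. Section III presents the scheme and compares it with linear answers. Section IV proves the lower bounds, using two lemmas that are proved in the appendices.

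## II. Preliminaries

### A. Problem statement and previous work

Fix a finite alphabet $A\subset[-1,1]$ with $|A|\ge2$, and let $\Delta$ be the least distance between two of its symbols. Logarithms are in base 2. The letters $c,C$ denote positive constants that depend only on $A$ and may change between occurrences.

The server holds $\mathbf w$, drawn from $W=\mathrm{Unif}(A^n)$. The user holds $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|_2\le1$. A protocol has three steps.

1. The server publishes $\mathbf q$, the value of a discrete and possibly randomized function $Q$ of $W$.
2. The user sends $\Phi_{\mathbf q}(\mathbf x)\in\mathbb R^\ell$, where $\Phi_{\mathbf q}$ is continuous.
3. The server outputs an arbitrary function of $\mathbf w$, $\mathbf q$ and $\Phi_{\mathbf q}(\mathbf x)$.

The protocol has *error $\epsilon$* if the output is within $\epsilon$ of $\mathbf w\mathbf x^\intercal$ for every $\mathbf x$ in the unit ball and every pair $(\mathbf w,\mathbf q)$ of positive probability. As in [4], [17], *server-privacy* is measured by $I(W;Q)$ and *user-privacy* by $\ell$. Let $I^*(n,\ell,\epsilon)$ be the infimum of $I(W;Q)$ over protocols with error $\epsilon$.

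Restrictions of this kind are needed for $\ell$ to be meaningful. One discontinuous function can encode all of $\mathbf x$. To any precision, so can $\lceil\log n\rceil+1$ adaptively chosen continuous functions, or one random continuous function that may fail with small probability [14].

For $A=\{\pm1\}$ and constant $h$, the scheme of [4] has error at most $2\sqrt h$ and leakage about $n-\ell-h\log n$. The converse given there, for linear answers and linear decoding, is
$$I(W;Q)\ge n-\ell\log n-\epsilon^2\log^2n-1. \tag{1}$$

For $1\le\ell<n$ and $0<\epsilon\le\sqrt{n-\ell}$, define
$$k=n-\ell,\qquad L=\log\frac{2k}{\epsilon^2}\ge1,\qquad G=\epsilon L\cdot\min\{\epsilon L,\ \epsilon+\sqrt\ell\}.$$

**Theorem 1.** *If $1\le\ell<n$ and $0<\epsilon\le\sqrt k$, then*
$$I^*(n,\ell,\epsilon)\ \ge\ k\log|A|-CG. \tag{2}$$
*If in addition $\epsilon\ge64\log|A|$, then*
$$I^*(n,\ell,\epsilon)\ \le\ k\log|A|-cG. \tag{3}$$
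*Both bounds remain true if the server only has to output $\operatorname{sign}(\mathbf w\mathbf x^\intercal)$, and only when $|\mathbf w\mathbf x^\intercal|>\epsilon$.*

For $\epsilon\ge\sqrt k$ the leakage is zero, since the user can send its first $\ell$ features. Letting $\epsilon\to0$ in (2) extends the exact tradeoff to all continuous answers.

### B. Mathematical background

Vectors are rows. We write $\mathbf y|_J$ for the restriction of $\mathbf y$ to the coordinates in $J$, and similarly $K|_J$ for a set $K$. The volume $\operatorname{vol}(K|_J)$ is $|J|$-dimensional, and equals 1 when $J=\varnothing$. A map $f$ is *odd* if $f(-\mathbf x)=-f(\mathbf x)$. We use three known results, whose constants are absolute.

- **Borsuk–Ulam.** An odd continuous map from the unit sphere of a $d$-dimensional space to $\mathbb R^m$, with $m<d$, has a zero.
- **Johnson–Lindenstrauss [10] and Kirszbraun [13].** For a finite set $N\subset\mathbb R^d$ with $|N|\ge2$, there is a 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^m$ with $m\le C\log|N|$, such that $\|g(\mathbf z)-g(\mathbf z')\|_2\ge\frac12\|\mathbf z-\mathbf z'\|_2$ for all $\mathbf z,\mathbf z'\in N$.
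- **Sudakov minoration for signs** ([20]; see also [1, Sec. 2]). Suppose that the points of a finite set $N\subset\mathbb R^d$ have pairwise Euclidean distances at least $\alpha$ and entries bounded in absolute value by $\beta$. If $U$ is uniform on $\{\pm1\}^d$, then $\mathbb E\max_{\mathbf z\in N}U\mathbf z^\intercal\ge c\min\{\alpha\sqrt{\log|N|},\ \alpha^2/\beta\}$.

## III. Improving Server-Privacy by Nonlinear Answers

### A. Overview

As in [4], the server hides additional bits by corrupting a few weights before describing them. Corrupting $r$ weights can cause an error of order $\sqrt r$, but only if the data is concentrated on those $r$ coordinates. The user does not know which coordinates were corrupted, but it knows where its own data is large. It therefore reports the large entries, and the server corrects for them. The report is made continuous by soft thresholding, a standard device in nonlinear approximation (cf. [6]).

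### B. A technical lemma

For $\mathbf x\in\mathbb R^d$ and $0\le s<d$, let $x^*$ be the $(s+1)$-th largest of the numbers $|x_i|$, and define
$$\sigma_s(\mathbf x)_i=\operatorname{sign}(x_i)\max\{|x_i|-x^*,0\}.$$
Let $M_j$ be a $j\times d$ Vandermonde matrix with distinct nodes. Any set of at most $j$ of its columns is linearly independent.

**Lemma 1.** *The map $\sigma_s$ is continuous and odd. If $\|\mathbf x\|_2\le1$, then*
$$\|\mathbf x-\sigma_s(\mathbf x)\|_2\le1,\qquad\|\mathbf x-\sigma_s(\mathbf x)\|_\infty\le1/\sqrt{s+1}.$$
*Moreover, $\sigma_s(\mathbf x)M_{2s}^\intercal$ determines $\sigma_s(\mathbf x)$, and $\sigma_s(\mathbf x)M_s^\intercal=0$ only if $\sigma_s(\mathbf x)=0$.*

*Proof.* The threshold $x^*$ is continuous and even in $\mathbf x$, and $(s+1)(x^*)^2\le\|\mathbf x\|_2^2$. The $i$-th entry of $\mathbf x-\sigma_s(\mathbf x)$ has absolute value $\min\{|x_i|,x^*\}$. The last two claims hold because $\sigma_s(\mathbf x)$ has at most $s$ nonzero entries. ∎

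### C. The algorithm

Fix integers $1\le r\le k$ and $0\le s\le(\ell-1)/2$, and put $t=\ell-2s-1$. Write $\mathbf w=(\mathbf w_1,\mathbf w_2)$ and $\mathbf x=(\mathbf x_1,\mathbf x_2)$, where $\mathbf w_1$ and $\mathbf x_1$ have length $t$.

1. The server publishes $\mathbf q\in A^{n-t}$, chosen uniformly among the vectors at Hamming distance $r$ from $\mathbf w_2$.
2. The user sends the $\ell$ numbers $\big(\mathbf x_1,\ \mathbf q\mathbf x_2^\intercal,\ \sigma_s(\mathbf x_2)M_{2s}^\intercal\big)$.
3. The server recovers $\sigma_s(\mathbf x_2)$ and outputs $\mathbf w_1\mathbf x_1^\intercal+\mathbf q\mathbf x_2^\intercal+(\mathbf w_2-\mathbf q)\sigma_s(\mathbf x_2)^\intercal$.

**Theorem 2.** *The algorithm has error $2\min\{\sqrt r,\ r/\sqrt{s+1}\}$, and*
$$I(W;Q)\le(k+2s+1)\log|A|-r\log(k/r).$$

*Proof.* The output differs from $\mathbf w\mathbf x^\intercal$ by $(\mathbf w_2-\mathbf q)(\mathbf x_2-\sigma_s(\mathbf x_2))^\intercal$. The first factor has $r$ nonzero entries, each at most 2 in absolute value, so Lemma 1 gives both error bounds. Also $H(Q)\le(k+2s+1)\log|A|$ and $H(Q|W)\ge\log\binom kr\ge r\log(k/r)$. ∎

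*Proof of (3).* Let $\gamma=1/(64\log|A|)$, so that $\gamma\epsilon\ge1$, and take
$$s=\Big\lfloor\min\Big\{\frac{\ell-1}2,\ \gamma^2\epsilon^2L^2\Big\}\Big\rfloor,\qquad r=\Big\lfloor\max\Big\{\frac{\epsilon^2}4,\ \frac{\epsilon\sqrt{s+1}}2\Big\}\Big\rfloor.$$
We have $\sqrt{s+1}\le2\gamma\epsilon L$, and hence $r\le\epsilon^2L/4$. Therefore $k/r\ge2^{L+1}/L\ge2^{L/2}$, and in particular $r\le k$. By Theorem 2 the error is at most $\epsilon$.

Since $r\ge\max\{\epsilon^2/8,\ \epsilon\sqrt{s+1}/4\}$,
$$(2s+1)\log|A|\le4\gamma\log|A|\cdot\epsilon L\sqrt{s+1}\le rL/4.$$
Thus $I(W;Q)\le k\log|A|-rL/4$. Finally, $s+1\ge\min\{\ell/2,\gamma^2\epsilon^2L^2\}$ gives $rL\ge cG$. For classification, the server outputs the sign of its estimate. ∎

The next proposition, proved in Appendix A, shows that nonlinearity cannot be avoided.

**Proposition 1.** *If $0<\epsilon\le\sqrt n$ and every $\Phi_{\mathbf q}$ is linear, then a protocol with error $\epsilon$ satisfies*
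$$H(W|Q)\le2\ell\log|A|+C\epsilon^2\log(2n/\epsilon^2).$$

For example, let $64\log|A|\le\epsilon=o(\sqrt n)$ and $\ell=\lceil\epsilon^2\log(2n/\epsilon^2)\rceil$. Then $L\to\infty$. Linear answers hide $O(\epsilon^2L)$ bits, whereas the algorithm above hides $\Omega(\epsilon^2L^{3/2})$ bits.

## IV. Lower Bound for Nonlinear Answers

### A. Thin sets

Let $S_{\mathbf q}$ be the support of $W$ given $Q=\mathbf q$. We bound $H(W|Q)$ by bounding $|S_{\mathbf q}|$.

**Definition 1.** A set $S\subset\mathbb R^d$ is *$(\ell,\epsilon)$-thin* if there is an odd continuous map $f$ from the unit sphere of $\mathbb R^d$ to $\mathbb R^\ell$ such that $|\mathbf w\mathbf x^\intercal|\le\epsilon$ whenever $\mathbf w\in S$ and $f(\mathbf x)=0$.

For linear $f$, this says that $S$ lies within distance $\epsilon$ of a subspace of dimension at most $\ell$. The same $f$ always works for the convex hull of $S$.

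**Lemma 2.** *In a protocol with error $\epsilon$, every $S_{\mathbf q}$ is $(\ell,\epsilon)$-thin. The same holds in the classification setting of Theorem 1.*

*Proof.* Take $f(\mathbf x)=\Phi_{\mathbf q}(\mathbf x)-\Phi_{\mathbf q}(-\mathbf x)$. If $f(\mathbf x)=0$, then the server gives the same output on $\mathbf x$ and $-\mathbf x$. In either setting this is impossible when $|\mathbf w\mathbf x^\intercal|>\epsilon$. ∎

### B. Technical lemmas

A set can be large because a few coordinates are nearly free, as in a subcube, or because many coordinates vary rarely, as in a Hamming ball. The first lemma handles nearly free coordinates, with no logarithmic loss. It is proved in Appendix B.

**Lemma 3.** *Let $Y$ be a random vector in $A^d$ with $H(Y_i|Y_1,\dots,Y_{i-1})\ge1/4$ for every $i$. If the support of $Y$ is $(\ell,\epsilon)$-thin, then $H(Y)\le\ell\log|A|+C\epsilon^2$.*

The second lemma lets us exchange the rarely varying coordinates for a small cube in a convex hull. It is proved in Appendix A.

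**Lemma 4.** *Let $\varnothing\ne S\subseteq A^n$, $P\subseteq[n]$, $\lambda\ge1$ and $0<\eta<1$, and let*
$$K=\operatorname{conv}\{\mathbf w-\mathbf w':\ \mathbf w,\mathbf w'\in S,\ \mathbf w|_P=\mathbf w'|_P\}.$$
*There are sets $J'\subseteq J\subseteq[n]\setminus P$ with $|J'|\ge(1-\eta)|J|$ and the following properties.*

*(a) $K|_{J'}\supseteq[-\delta,\delta]^{J'}$, where $\delta=\eta\Delta/(6e^2\lambda)$.*

*(b) If the members of $S'\subseteq S$ agree on $P\cup J$, then for every $0<\zeta\le1$,*
$$\log|S'|\le\frac{|J|}\lambda\log\frac1\zeta+2|A|(n-|P|)\zeta.$$

**Lemma 5.** *In Lemma 4, take $\eta=1/2$ and suppose that $S$ is $(\ell,\epsilon)$-thin. Then $S|_P\times A^{J'}$ is $(\ell,C\lambda\epsilon)$-thin.*

*Proof.* Restrict $f$ to the unit vectors supported on $P\cup J'$. Let $\mathbf w\in S$ and $\mathbf v\in A^{J'}$. Since $\mathbf v-\mathbf w|_{J'}\in[-2,2]^{J'}$, part (a) gives $\mathbf y\in K$ with $\mathbf v=(\mathbf w+\frac2\delta\mathbf y)|_{J'}$. Also $\mathbf y|_P=0$, so $(\mathbf w|_P,\mathbf v)$ is the restriction of $\mathbf w+\frac2\delta\mathbf y$. At a zero $\mathbf x$ of $f$ we have $|\mathbf w\mathbf x^\intercal|\le\epsilon$ and $|\mathbf y\mathbf x^\intercal|\le2\epsilon$. The total is at most $(1+4/\delta)\epsilon\le C\lambda\epsilon$. ∎

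### C. The bound

**Theorem 3.** *Let $1\le\ell<n$ and $0<\epsilon\le\sqrt k$. Every nonempty $(\ell,\epsilon)$-thin set $S\subseteq A^n$ satisfies*
$$\log|S|\le\ell\log|A|+CG.$$

*Proof.* Let $Y$ be uniform on $S$. We may assume that $H(Y)>\ell\log|A|$. Part (b) of Lemma 4 will be used with $\zeta=2^{-L}=\epsilon^2/(2k)$.

*Case 1: $\epsilon L\le\epsilon+\sqrt\ell$, so that $G=\epsilon^2L^2$.* Starting from $P=\varnothing$, repeatedly add to $P$ an index $i$ with $H(Y_i\mid Y|_P)\ge1/4$. When this stops,
$$H(Y_i\mid Y|_P)<1/4\quad\text{for all }i\notin P. \tag{4}$$
Hence $\ell\log|A|<H(Y)\le|P|\log|A|+(n-|P|)/4$, which gives $n-|P|\le4k/3$.

Apply Lemma 4 with this $P$, with $\eta=1/2$ and with $\lambda=4L$. By (4) and part (b),
$$\begin{aligned}H(Y)&=H(Y|_P)+H(Y|_J\mid Y|_P)+H(Y\mid Y|_{P\cup J})\\&\le H(Y|_P)+|J|/4+\big(|J|/4+C\epsilon^2\big)\\&\le H(Y|_P)+|J'|\log|A|+C\epsilon^2.\end{aligned}\tag{5}$$

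Let $Y'$ be uniform on $A^{J'}$ and independent of $Y$. Order the coordinates of $(Y|_P,Y')$ by listing $P$ in the order of selection, followed by $J'$. Every successive conditional entropy is then at least $1/4$. By Lemma 5 the support is $(\ell,CL\epsilon)$-thin, so Lemma 3 yields
$$H(Y|_P)+|J'|\log|A|\le\ell\log|A|+C\epsilon^2L^2.$$
Together with (5), this proves the claim.

*Case 2: $\epsilon+\sqrt\ell<\epsilon L$.* Here $\ell\le\epsilon^2L^2=2kL^22^{-L}\le3k$, so $n\le4k$. Apply Lemma 4 with $P=\varnothing$, $\eta=1/2$ and $\lambda=1+\sqrt\ell/\epsilon\le L$. By Lemmas 5 and 3, the latter applied to the uniform distribution on $A^{J'}$,
$$|J|\le2|J'|\le2\ell+C\lambda^2\epsilon^2\le C\lambda^2\epsilon^2.$$
Part (b) now gives
$$\log|S|\le|J|\log|A|+|J|L/\lambda+C\epsilon^2\le C\lambda\epsilon^2L=CG.\qquad∎$$

*Proof of (2).* By Lemma 2 and Theorem 3, $H(W|Q)\le\max_{\mathbf q}\log|S_{\mathbf q}|\le\ell\log|A|+CG$. Subtract this from $H(W)=n\log|A|$. ∎

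Consider the example discussed in [4], where $A=\{\pm1\}$, $\ell$ is a fixed power of $n$ with exponent in $(0,1)$, and the error is constant. For constant $\epsilon\ge64$, Theorem 1 gives
$$I^*=n-\ell-\Theta(\log^2n).$$
The factor $\log n$ that multiplies $\ell$ in (1) is gone, and the linearity assumptions are not needed. The same formula holds for $\ell=\lfloor n/2\rfloor$, where (1) is trivial.

### D. Answers that are not continuous

Without continuity, user-privacy must be measured differently. The next theorem counts features that can be reconstructed, in the spirit of [7].

**Theorem 4.** *Let $0<\eta<1$. Consider a protocol whose answers $\Phi_{\mathbf q}$ are arbitrary functions, and whose error is at most $\epsilon$ on some set $\mathcal X\subseteq\mathbb R^n$ of data vectors. There are sets $J_{\mathbf q}\subseteq[n]$ with*
$$I(W;Q)+\frac{\log|A|}{1-\eta}\,\mathbb E|J_Q|\ \ge\ n\log|A|-1$$
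*and the following property. If $\mathbf x,\mathbf x'\in\mathcal X$ agree outside $J_{\mathbf q}$ and $\Phi_{\mathbf q}(\mathbf x)=\Phi_{\mathbf q}(\mathbf x')$, then $\|\mathbf x-\mathbf x'\|_1\le C\epsilon\eta^{-2}\log(2n)$.*

*Proof.* Apply Lemma 4 to $S_{\mathbf q}$ with $P=\varnothing$, with $\eta/2$ in place of $\eta$, and with $\lambda=(2/\eta)\log(2|A|n)$. Let $J_{\mathbf q}=J'$. Part (b) with $\zeta=1/(2|A|n)$ gives
$$\log|S_{\mathbf q}|\le(1+\eta/2)|J|\log|A|+1\le\frac{|J'|\log|A|}{1-\eta}+1.$$
Averaging over $\mathbf q$ proves the first claim.

If the answers on $\mathbf x$ and $\mathbf x'$ coincide, then $|\mathbf w(\mathbf x-\mathbf x')^\intercal|\le2\epsilon$ for all $\mathbf w\in S_{\mathbf q}$. Hence $|\mathbf y(\mathbf x-\mathbf x')^\intercal|\le4\epsilon$ for all $\mathbf y\in K$. Since $\mathbf x-\mathbf x'$ is supported on $J'$, part (a) gives $\delta\|\mathbf x-\mathbf x'\|_1\le4\epsilon$, where $\delta\ge c\eta^2/\log(2n)$. ∎

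For $\mathcal X=\{\pm1\}^n$, a server that knows the features outside $J_{\mathbf q}$ thus recovers all but $O(\epsilon\eta^{-2}\log n)$ of those inside.

Two questions about Theorem 1 remain open: the exact constant in front of $G$, and the true order of the gain when $\epsilon<64\log|A|$.

## References

[1] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, vol. 180, 2014.

[2] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.

[3] Z. Deng, V. Ramkumar, R. Bitar, and N. Raviv, "Private inference in quantized models," arXiv:2311.13686.

[4] Z. Deng and N. Raviv, "Approximate private inference in quantized models," arXiv:2305.03801.

[5] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[6] R. DeVore, G. Kyriazis, D. Leviatan, and V. Tikhomirov, "Wavelet compression and nonlinear n-widths," *Adv. Comput. Math.*, vol. 1, 1993.

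[7] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *Proc. PODS*, 2003.

[8] R. Gilad-Bachrach *et al.*, "CryptoNets: Applying neural networks to encrypted data with high throughput and accuracy," in *Proc. ICML*, 2016.

[9] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

[10] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[11] C. Juvekar, V. Vaikuntanathan, and A. Chandrakasan, "GAZELLE: A low latency framework for secure neural network inference," in *Proc. USENIX Security*, 2018.

[12] A. B. Khodulev, "A remark on the Aleksandrov diameters of finite-dimensional sets," *Funct. Anal. Appl.*, vol. 23, 1989.

[13] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

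[14] D. Krieg, E. Novak, and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv:2412.06468.

[15] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

[16] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[17] N. Raviv, R. Bitar, and E. Yaakobi, "Information theoretic private inference in quantized models," in *Proc. IEEE ISIT*, 2022.

[18] J. W. Siegel, "Sharp lower bounds on the manifold widths of Sobolev and Besov spaces," arXiv:2402.04407.

[19] S. J. Szarek and M. Talagrand, "On the convexified Sauer–Shelah theorem," *J. Combin. Theory Ser. B*, vol. 69, 1997.

[20] M. Talagrand, "Regularity of infinitely divisible processes," *Ann. Probab.*, vol. 21, 1993.

[21] R. Vershynin, "Integer cells in convex sets," *Adv. Math.*, vol. 197, 2005.

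## Appendix A. Omitted Proofs

*Proof of Proposition 1.* Assume $2\ell<n$, since otherwise the bound is trivial. Fix $\mathbf q$. By the proof of Lemma 2, every $\mathbf w\in S_{\mathbf q}$ is within distance $\epsilon$ of $(\ker\Phi_{\mathbf q})^\perp$, a subspace of dimension at most $\ell$.

By [9], any matrix has $2\ell$ columns such that projecting all its columns onto their span incurs a squared Frobenius error at most $\frac{2\ell+1}{\ell+1}$ times that of the best rank-$\ell$ approximation. Apply this to the matrix whose rows are the members of $S_{\mathbf q}$. For $Y$ uniform on $S_{\mathbf q}$, some $2\ell$ coordinates of $Y$ then predict $Y$ with mean squared error at most $2\epsilon^2$.

Round each predicted entry to the nearest symbol. The resulting error probabilities $p_i$ satisfy $\sum_ip_i\le8\epsilon^2/\Delta^2$. The binary entropy of $p$ is at most $p\log(1/\zeta)+2\zeta$ for any $0<\zeta\le1$. Fano's inequality with $\zeta=\epsilon^2/(2n)$ therefore gives
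$$\log|S_{\mathbf q}|\le2\ell\log|A|+\frac{8\epsilon^2}{\Delta^2}\log\frac{2|A|n}{\epsilon^2}+\epsilon^2.\qquad∎$$

For Lemma 4 we need a form of the Sauer–Shelah lemma. Let $\Omega$ be $A$ or $\mathbb Z$. A *gap* is an interval $[\omega,\omega']$ between consecutive elements of $\Omega$, and a *box over $T$* is a product of gaps $\prod_{i\in T}[\omega_i,\omega_i']$. A set $S\subseteq\Omega^d$ *shatters* this box if for every $T'\subseteq T$ some $\mathbf w\in S$ has $w_i\ge\omega_i'$ on $T'$ and $w_i\le\omega_i$ on $T\setminus T'$. Every nonempty set shatters the unique box over $\varnothing$. The following is essentially [21, Thm. 2.4].

**Lemma 6.** *A finite nonempty set $S\subseteq\Omega^d$ shatters at least $|S|$ boxes. Every shattered box over $T$ is contained in $\operatorname{conv}(S|_T)$.*

*Proof.* We use induction on $|S|$, the case $|S|=1$ being clear. If $|S|\ge2$, choose a coordinate $i$ and a gap $[\omega,\omega']$ that split $S$ into nonempty parts $S^-=\{w_i\le\omega\}$ and $S^+=\{w_i\ge\omega'\}$. A box shattered by either part is shattered by $S$. A box shattered by both parts cannot involve coordinate $i$, and its product with $[\omega,\omega']$ is shattered by $S$ but by neither part. So the count for $S$ is at least the sum of the counts for $S^-$ and $S^+$.

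For the second claim, take any linear functional on $\mathbb R^T$, and let $T'$ be the set of its positive coefficients. Its value at the corresponding $\mathbf w|_T$ is at least its maximum on the box. Hence no hyperplane separates a point of the box from $\operatorname{conv}(S|_T)$. ∎

*Proof of Lemma 4.* Put $\Lambda=e\lambda/\Delta$, and choose $J\subseteq[n]\setminus P$ to maximize
$$\Lambda^{|J|}\operatorname{vol}(K|_J).$$
The empty set gives the value 1, so the maximum is positive. Let $m=|J|$.

*Part (a).* This part adapts the cell-counting argument of [21]. Assume $m\ge1$, since otherwise $J'=\varnothing$ works. Let $R=3e/\eta$ and $K_0=R\Lambda\,K|_J$. Call $T\subseteq J$ *good* if $K_0|_T$ contains a translate of $[0,1]^T$.

By averaging, some translate of $K_0$ contains at least $\operatorname{vol}(K_0)$ integer points. Apply Lemma 6 to these points. The shattered boxes over $T$ are distinct unit lattice cubes inside a translate of $K_0|_T$. So there are at most $\operatorname{vol}(K_0|_T)$ of them, and none unless $T$ is good. By the maximality of $J$,
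$$\operatorname{vol}(K_0)\le\sum_{T\text{ good}}\operatorname{vol}(K_0|_T)\le\operatorname{vol}(K_0)\sum_{T\text{ good}}R^{|T|-m}.$$
If every good set had $|T|<(1-\eta)m$, the last sum would be at most
$$\sum_{j>\eta m}\binom mjR^{-j}\le\sum_{j\ge1}\Big(\frac e{\eta R}\Big)^j=\frac12,$$
a contradiction. So some good set $J'$ has $|J'|\ge(1-\eta)m$. Since $K_0$ is convex and symmetric, $K_0|_{J'}$ contains $[-\frac12,\frac12]^{J'}$. This proves (a), because $\delta=1/(2R\Lambda)$.

*Part (b).* Suppose that $S'$ shatters a box over $T$, with $b=|T|\ge1$. The members of $S'$ agree on $P\cup J$, so $T$ is disjoint from $P\cup J$. The set $K'=\operatorname{conv}(S')-\operatorname{conv}(S')$ lies in $K$ and vanishes on $J$. By Lemma 6, $K'|_T\supseteq[-\Delta,\Delta]^T$.

Let $\alpha=b/(m+b)$. Since $K\supseteq(1-\alpha)K+\alpha K'$, the fiber of $K|_{J\cup T}$ over any point of $(1-\alpha)K|_J$ contains a translate of $[-\alpha\Delta,\alpha\Delta]^T$. Thus
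$$\operatorname{vol}(K|_{J\cup T})\ge(1-\alpha)^m(2\alpha\Delta)^b\operatorname{vol}(K|_J)\ge(2\alpha\Delta/e)^b\operatorname{vol}(K|_J),$$
where $(1-\alpha)^m$ is read as 1 if $m=0$. Maximality of $J$ forces $2\alpha\Delta\Lambda/e\le1$. That is, $\alpha\le1/(2\lambda)$, and so $b\le m/\lambda$.

Consequently, by Lemma 6,
$$|S'|\le\sum_{b\le m/\lambda}\binom{n-|P|}b|A|^b\le\zeta^{-m/\lambda}(1+|A|\zeta)^{n-|P|}.$$
Taking logarithms proves (b). ∎

## Appendix B. Proof of Lemma 3

We first show that the zero set of an odd map correlates well with a random sign vector. We then show that the convex hull of the support of $Y$ nearly contains a linear image of that sign vector. The passage from a net to a Lipschitz encoder in the next proof follows [2].

**Lemma 7.** *Let $F\subseteq\mathbb R^d$ be a subspace of dimension $\ell+j$, with $j\ge1$. Let $Z$ be the zero set of an odd continuous map from the unit sphere of $F$ to $\mathbb R^\ell$. If $U$ is uniform on $\{\pm1\}^d$, then*
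$$\mathbb E\max_{\mathbf z\in Z}U\mathbf z^\intercal\ge c_0\sqrt j,$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Let $s=\lfloor(j-1)/2\rfloor$ and $Z_0=\{\mathbf z\in Z:\sigma_s(\mathbf z)M_s^\intercal=0\}$. This is a compact symmetric set defined by $\ell+s$ odd continuous equations. By Borsuk–Ulam it is nonempty, and every odd continuous map $\mathbb R^d\to\mathbb R^m$ with $m<j-s$ has a zero in it. By Lemma 1, all $\mathbf z\in Z_0$ satisfy $\|\mathbf z\|_\infty\le1/\sqrt{s+1}\le\sqrt{2/j}$.

Let $N$ be a maximal subset of $Z_0$ with pairwise distances at least $1/4$. Since $Z_0$ has diameter 2, we have $|N|\ge2$. Take the 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^m$ of Section II-B for the set $N\cup(-N)$, so that $m\le C\log|N|$. Each $\mathbf z\in Z_0$ is within $1/4$ of some $\mathbf z'\in N$, and therefore
$$\|g(\mathbf z)-g(-\mathbf z)\|_2\ge\|g(\mathbf z')-g(-\mathbf z')\|_2-\tfrac12\ge\tfrac12.$$
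The odd map $g(\mathbf z)-g(-\mathbf z)$ thus has no zero in $Z_0$. Hence $m\ge j-s\ge j/2$, and $\log|N|\ge cj$. Sudakov minoration with $\alpha=1/4$ and $\beta=\sqrt{2/j}$ completes the proof. ∎

*Proof of Lemma 3.* We may assume that $H(Y)>\ell\log|A|$. Put $j=d-\ell$ and $\kappa=d\log|A|-H(Y)$, so that
$$j\ge1,\qquad\kappa<j\log|A|. \tag{6}$$
Since $H(Y)\le(\ell+j)\log|A|$, it suffices to prove that $j\le C\epsilon^2$.

*Step 1: conditional means and variances.* Let $p_i$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Let $\mu_i$ and $v_i$ be its mean and variance, and let $\pi$ be the uniform law on $A$. Since $A\subset[-1,1]$, the quantities $\mu_i$ and $v_i$ differ from the mean and variance of $\pi$ by at most $\|p_i-\pi\|_1$ and $3\|p_i-\pi\|_1$, respectively. Pinsker's inequality and the chain rule give $\sum_i\mathbb E\|p_i-\pi\|_1^2\le2\kappa$. Hence
$$\sum_i\big(\operatorname{Var}\mu_i+\operatorname{Var}v_i\big)\le20\kappa. \tag{7}$$

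By hypothesis $\mathbb EH(p_i)\ge1/4$, so $H(p_i)\ge1/8$ with probability at least $1/(8\log|A|)$. The laws on $A$ with entropy at least $1/8$ form a compact set on which the variance is positive. Therefore $\mathbb Ev_i\ge\beta$ for all $i$, where $\beta>0$ depends only on $A$.

*Step 2: points of the convex hull.* Let $\xi_i=Y_i-\mu_i$. These are martingale differences with $|\xi_i|\le2$. For $T\subseteq[d]$ write $\xi_T=\prod_{i\in T}\xi_i$, and note that $\mathbb E\xi_T=0$ for $T\ne\varnothing$. For $0<a\le1/2$ and $\mathbf u\in\{\pm1\}^d$, the Riesz product
$$R_{a,\mathbf u}=\prod_{i=1}^d(1+au_i\xi_i)$$
is nonnegative and has mean 1. Thus the point
$$\mathbf y(\mathbf u)=\mathbb E[R_{a,\mathbf u}Y]=\sum_Ta^{|T|}\,\mathbb E[\xi_TY]\prod_{i\in T}u_i \tag{8}$$
lies in the convex hull of the support of $Y$.

For any real function $\phi$ of $Y$, Jensen's inequality gives
$$\big(\mathbb E[R_{1/2,\mathbf u}(\phi-\mathbb E\phi)]\big)^2\le\mathbb E\big[R_{1/2,\mathbf u}(\phi-\mathbb E\phi)^2\big].$$
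Average this over $\mathbf u$. On the left use Parseval's identity, and on the right use the fact that the average of $R_{1/2,\mathbf u}$ over $\mathbf u$ is 1. The result is
$$\sum_{T\ne\varnothing}4^{-|T|}\big(\mathbb E[\xi_T\phi]\big)^2\le\operatorname{Var}\phi. \tag{9}$$

For nonempty $T$, conditioning on earlier coordinates shows that
$$\mathbb E[\xi_TY_i]=\begin{cases}\mathbb E[\xi_T\mu_i]&\text{if }\max T<i,\\ \mathbb E[\xi_{T\setminus\{i\}}v_i]&\text{if }\max T=i,\\ 0&\text{if }\max T>i.\end{cases}\tag{10}$$
Applying (9) to $\mu_i$ and to $v_i$, and then using (7), we obtain
$$\sum_i\ \sum_{T\ne\varnothing,\{i\}}4^{-|T|}\big(\mathbb E[\xi_TY_i]\big)^2\le20\kappa. \tag{11}$$

Let $B$ be the matrix with entries $B_{hi}=\mathbb E[\xi_hY_i]$. By (10) it is upper triangular, with diagonal entries $\mathbb Ev_i\ge\beta$. By (11), the squares of its off-diagonal entries sum to at most $80\kappa$. Let $\boldsymbol\rho(\mathbf u)$ collect the terms of (8) with $|T|\ge2$. Parseval's identity and (11) give, for $U$ uniform on $\{\pm1\}^d$,
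$$\mathbf y(\mathbf u)=\mathbb EY+a\,\mathbf uB+\boldsymbol\rho(\mathbf u),\qquad\mathbb E\|\boldsymbol\rho(U)\|_2^2\le(2a)^4\cdot20\kappa. \tag{12}$$

*Step 3: $B$ has few small singular values.* Write $B=D\tilde B$, where $D$ is the diagonal part of $B$. Then $\det\tilde B=1$, so the singular values $s_1,\dots,s_d$ of $\tilde B$ satisfy
$$\sum_i\big(s_i^2-1-\ln s_i^2\big)=\|\tilde B\|_F^2-d\le\frac{80\kappa}{\beta^2}\le\frac{80j\log|A|}{\beta^2},$$
where the last step uses (6). Every summand on the left is nonnegative. Define $\tau_0>0$ by $\ln(1/\tau_0^2)-1=160\log|A|/\beta^2$. Each $s_i<\tau_0$ contributes more than this amount, so there are at most $j/2$ such singular values.

With $\tau=\beta\tau_0$, which depends only on $A$, there is therefore a subspace $E$ such that
$$\dim E\ge\ell+j/2,\qquad\|\mathbf xB^\intercal\|_2\ge\tau\|\mathbf x\|_2\quad\text{for all }\mathbf x\in E.$$

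*Step 4: conclusion.* Let $F=\{\mathbf xB^\intercal:\mathbf x\in E\}$. For a unit vector $\mathbf z\in F$, let $\mathbf x(\mathbf z)$ be its preimage in $E$, so that $\|\mathbf x(\mathbf z)\|_2\le1/\tau$. Let $f$ witness that the support of $Y$ is thin, and let $Z$ be the zero set of the odd continuous map
$$\mathbf z\mapsto f\big(\mathbf x(\mathbf z)/\|\mathbf x(\mathbf z)\|_2\big).$$
Both $\mathbf y(\mathbf u)$ and $\mathbb EY$ lie in the convex hull of the support. For $\mathbf z\in Z$, (12) therefore gives
$$a\,\mathbf u\mathbf z^\intercal=\big(\mathbf y(\mathbf u)-\mathbb EY-\boldsymbol\rho(\mathbf u)\big)\,\mathbf x(\mathbf z)^\intercal\le\frac{2\epsilon+\|\boldsymbol\rho(\mathbf u)\|_2}\tau.$$
Maximize over $\mathbf z\in Z$ and average over $\mathbf u$. Lemma 7, (12) and (6) yield
$$a\,c_0\tau\sqrt{j/2}\le2\epsilon+18a^2\sqrt{j\log|A|}.$$
Choose $a\le1/2$, depending only on $A$, so small that the last term is at most half of the left-hand side. Then $j\le C\epsilon^2$, as required. ∎
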